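\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cl}{cl}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}

\title{The Critical Smoothness for Exactness of Linear Penalty Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much smoothness of the objective function is needed to guarantee that a given penalty term is exact. We call
the infimum of the sufficient H\"older orders the critical smoothness. It can be finite but arbitrarily large, even for
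the $\ell_1$ penalty of one polynomial inequality in the plane. For semialgebraic penalty terms we prove that exactness
for all $C^\infty$ objectives implies exactness for all $C^k$ objectives, where $k$ depends only on the complexity of the
penalty term. Exactness for all analytic objectives does not suffice. We also find all finite positive values of the
critical smoothness of such penalty terms: they are the positive rational numbers and the algebraic numbers between $1$
and $2$.
\end{abstract}

\section{Introduction}

Exact penalization, which goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, replaces a constraint by a
finite multiple of a penalty term added to the objective function (see \cite{HanMangasarian, Burke, Dolgopolik}). Its
best known sufficient conditions concern the constraints alone. They guarantee exactness for a whole class of objectives
at once, usually the locally Lipschitz ones.

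Dolgopolik \cite{Dolgopolik} studied when conditions of this kind are also necessary. He proved that, for
$0 < \alpha \le 1$, a penalty term is locally exact for all $\alpha$-H\"older objectives if and only if it satisfies an
error bound with exponent $\alpha$. For semialgebraic and subanalytic data, such error bounds come from the
\L{}ojasiewicz inequality \cite{Dedieu, LuoPangRalphWu}, whose best exponent is rational. On the other hand, a linear
error bound is not needed when the objective is smoother or has a special structure. This is known for complementarity
constraints \cite{RalphWright, HuLiu}, and a related effect is used in the theory of quadratic envelopes \cite{Carlsson}.
These works deal with particular penalty terms, and do not examine how exactness depends on the order of smoothness.

The goal of this article is to determine that dependence. We consider the problem
$$
  \min f(x) \quad \text{subject to} \quad \varphi(x) = 0, \quad x \in A, \eqno (\mathcal{P})
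$$
and minimize the penalty function $F_\lambda = f + \lambda \varphi$ over $A$. Here $A \subset \R^n$ is closed, and the
penalty term $\varphi \colon A \to [0, +\infty)$ is continuous. Given a feasible point $x^*$, we ask for which $s > 0$ the
penalty function is exact at $x^*$ for every objective of H\"older order $s$ for which $x^*$ is locally optimal. Let $s^*$
be the infimum of these orders. One might expect that derivatives beyond the second play no role, and that $s^*$ is
rational for semialgebraic data. Both expectations are wrong. We prove the following.
\begin{enumerate}
\item For odd $m \ge 5$, the $\ell_1$ penalty of the constraint $y(x^2 - y^m) \le 0$ is exact at the origin for all $C^m$
objectives, but not for all $C^{m-1}$ objectives (Theorem~\ref{ThPlane}).

\item If a semialgebraic penalty term is exact at $x^*$ for all $C^\infty$ objectives, then $s^*$ is finite. It is bounded
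in terms of the dimension and of the number and degrees of the polynomials defining $\varphi$ (Theorem~\ref{ThFinite}).

\item A positive real number equals $s^*$ for some semialgebraic penalty term if and only if it is rational or is an
algebraic number in $(1,2)$ (Theorem~\ref{ThValues}). Thus $\sqrt{2}$ and $\sqrt{3}$ occur, but $\sqrt{5}$ does not.
\end{enumerate}

Section~\ref{SectClass} treats arbitrary penalty terms. It contains a necessary and sufficient condition for exactness
for all objectives of a given order $s > 1$, and the plane example. The finiteness of $s^*$ and its consequence for global
exactness are the subject of Section~\ref{SectFinite}. The possible values of $s^*$ are found in
Section~\ref{SectValues}.

To our knowledge, the three results above are new. The tools are classical: quantifier elimination for real closed valued
fields \cite{CherlinDickmann}, strong approximation \cite{Greenberg, Artin}, and the use of ultraproducts in approximation
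problems \cite{BDLD}. The constraints in the plane example were suggested by work on sums of squares on surface
singularities \cite{Ruiz, Fernando}.

\section{Exactness for a Class of Objective Functions}
\label{SectClass}

In this section we define the critical smoothness and describe a way of building objectives for which exactness fails. We
then show that derivatives of order higher than two can matter only at isolated points, and that at such points they do
matter.

\subsection{Critical Smoothness}

Let $\Omega = \{ x \in A \mid \varphi(x) = 0 \} \ne \emptyset$ be the feasible set. We write $|\cdot|$ for the Euclidean
norm, $B(x,r)$ for closed balls, and $d(x, \Omega)$ for the distance to a set. The letter $C$ denotes positive constants
that may change from line to line, and $a \asymp b$ means $a / C \le b \le Ca$.

Write $s > 0$ as $s = k + \alpha$ with an integer $k \ge 0$ and $0 < \alpha \le 1$. Then $\Lip^s$ denotes the class
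$C^{k,\alpha}$ of $C^k$ functions whose $k$th derivatives are $\alpha$-H\"older, with its usual norm. Locally, these classes
decrease as $s$ grows, and $C^k \subset \Lip^k$ for integers $k \ge 1$. The class $\Lip^2$ consists of the functions with
Lipschitz gradient.

Recall that $F_\lambda$ is \textit{exact} at a locally optimal solution $x^*$ of $(\mathcal{P})$ if $x^*$ is a local
minimizer of $F_\lambda$ on $A$ for some $\lambda \ge 0$.

\begin{definition}
Let $x^* \in \Omega$, and let $\mathcal{F}$ be a class of functions defined near $x^*$. The penalty term $\varphi$ is
$\mathcal{F}$-\textit{exact} at $x^*$ if $F_\lambda$ is exact at $x^*$ for every $f \in \mathcal{F}$ that has a local
minimum on $\Omega$ at $x^*$. The \textit{critical smoothness} of $\varphi$ at $x^*$ is
$$
  s^* = s^*(x^*, \varphi) = \inf \{ s > 0 \mid \varphi \text{ is } \Lip^s\text{-exact at } x^* \} \in [0, +\infty].
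$$
\end{definition}

The penalty parameter and the neighbourhood may depend on $f$ in any way. For $s \le 1$, Corollary~2.9 of
\cite{Dolgopolik} says that $\varphi$ is $\Lip^s$-exact at $x^*$ if and only if, for some $a > 0$,
\begin{equation} \label{ErrorBound}
  \varphi(x) \ge a \, d(x, \Omega)^s \quad \text{for all } x \in A \text{ near } x^*.
\end{equation}

Unless stated otherwise, we take $x^* = 0$. We call $f$ \textit{admissible} if $f(0) = 0$ and $f \ge 0$ on $\Omega$ near
the origin. We call an admissible $f$ \textit{bad} if there is a sequence such that
\begin{equation} \label{BadSeq}
  x_i \in A \setminus \Omega, \qquad x_i \to 0, \qquad f(x_i) / \varphi(x_i) \to -\infty.
\end{equation}
Clearly, for all the classes we use, $\varphi$ is $\mathcal{F}$-exact if and only if $\mathcal{F}$ contains no bad function
(cf.~\cite[Theorem~2.3]{Dolgopolik}).

\begin{example}
Let $A = \R^2$ and $\varphi(x,y) = |xy|$. An admissible $f \in \Lip^2$ satisfies
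$f(x,y) \ge f(x,0) + f(0,y) - C|xy| \ge -C|xy|$ near the origin. For $s < 2$ the function $xy(x^2 + y^2)^{s/2 - 1}$ belongs
to $\Lip^s$ and is bad. Hence $s^* = 2$.
\end{example}

\subsection{Necessary and Sufficient Conditions}

The next lemma lets us assemble a bad function from local pieces.

\begin{lemma}[on gluing] \label{LemGlue}
Let $f_0$ be admissible, $x_i \in A \setminus \Omega$, $x_i \to 0$, and $0 < \delta_i \le |x_i|/2$. Let $f_i$ be functions
on $B_i = B(x_i, \delta_i)$ such that $f_i \ge 0$ on $\Omega \cap B_i$ and $f_i(x_i)/\varphi(x_i) \to -\infty$.
\begin{enumerate}
\item If $f_0 \in \Lip^s$ and the functions $u \mapsto (f_i - f_0)(x_i + \delta_i u)$ have $\Lip^s$ norms $O(\delta_i^s)$
on the unit ball, then $\varphi$ is not $\Lip^s$-exact at the origin.

\item If $f_0$ and the $f_i$ are $C^\infty$ and $\| f_i - f_0 \|_{C^i(B_i)} \le \delta_i^i$, then $\varphi$ is not
$C^\infty$-exact at the origin.
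\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence with $|x_{i+1}| \le |x_i|/10$, so that the balls are disjoint. Take a $C^\infty$ function
$\chi \colon \R^n \to [0,1]$ with support in the open unit ball and $\chi(0) = 1$, and put
$$
  f(x) = f_0(x) + \sum_i \chi\Big( \frac{x - x_i}{\delta_i} \Big) \big( f_i(x) - f_0(x) \big).
$$
On $B_i$ this is a convex combination of $f_0$ and $f_i$. So $f$ is admissible, and it is bad because $f(x_i) = f_i(x_i)$.

In the first case let $s = k + \alpha$. The derivatives of order $j \le k$ of the $i$th summand are $O(\delta_i^{s-j})$, so
the series converges in $C^k$. The $\alpha$-H\"older constants of the $k$th derivatives of the summands are uniformly
bounded, and at any two points at most two summands contribute. Hence $f \in \Lip^s$. In the second case this argument
applies for every $s$.
\end{proof}

For $s > 1$ the following criterion takes the place of \eqref{ErrorBound}. It involves only finite dimensional families of
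test functions. As in the construction of the quadratic envelope \cite{Carlsson}, the idea is to compare a function with a
paraboloid that touches it.

\begin{theorem} \label{ThCriterion}
Let $s > 1$ and $\theta = \min\{ s, 2 \}$. The penalty term $\varphi$ fails to be $\Lip^s$-exact at the origin if and only
if there exist a polynomial $P$ of degree less than $s$ with $P(0) = 0$, a number $M > 0$, points
$x_i \in A \setminus \Omega$ with $r_i = |x_i| \to 0$, and functions $L_i(y) = P(y) + a_i + \langle b_i, y - x_i \rangle$
such that
\begin{enumerate}
\item $P(y) \ge -M|y|^s$ for all $y \in \Omega$ near the origin;
\item $|a_i| + r_i |b_i| \le M r_i^s$;
\item $L_i(y) \ge -M r_i^{s - \theta} |y - x_i|^\theta$ for all $y \in \Omega \cap B(x_i, r_i/2)$;
\item $L_i(x_i)/\varphi(x_i) \to -\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity. Let $f \in \Lip^s$ be bad, with $x_i$ as in \eqref{BadSeq}. Let $P$ be the part of degree less than $s$ of its
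Taylor expansion at the origin. Put $g = f - P$, $a_i = g(x_i)$ and $b_i = \nabla g(x_i)$. We have $g(y) = O(|y|^s)$ and
$\nabla g(y) = O(|y|^{s-1})$, which give conditions 1 and 2. If $s \le 2$, then $\nabla g$ is $(s-1)$-H\"older, and if
$s > 2$, then $\nabla^2 g(y) = O(|y|^{s-2})$. In both cases $f(y) - L_i(y) = O(r_i^{s-\theta}|y - x_i|^\theta)$ on
$B(x_i, r_i/2)$. This gives conditions 3 and 4.

Sufficiency. Apply Lemma~\ref{LemGlue} with $\delta_i = r_i/2$, $f_0(y) = P(y) + M|y|^s$ and
$f_i(y) = L_i(y) + M r_i^{s-\theta}|y - x_i|^\theta$. Each term of
$$
  (f_i - f_0)(x_i + \delta_i u) = a_i + \delta_i \langle b_i, u \rangle + M r_i^{s-\theta} \delta_i^\theta |u|^\theta
  - M |x_i + \delta_i u|^s
$$
has $\Lip^s$ norm $O(\delta_i^s)$ on the unit ball, as the lemma requires.
\end{proof}

Exactness for all $C^\infty$ objectives at one point has a strong effect on the nearby points.

\begin{proposition} \label{PrpIsolated}
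If $\varphi$ is $C^\infty$-exact at the origin, then it is $\Lip^2$-exact at every point of $\Omega \setminus \{0\}$ that
is close enough to the origin.
\end{proposition}

\begin{proof}
Suppose not. Then there are $z_i \in \Omega \setminus \{0\}$ with $z_i \to 0$, radii $0 < \delta_i \le |z_i|/4$, and
$\Lip^2$ functions $g_i$ on $B(z_i, 2\delta_i)$ with the following properties: $g_i \ge 0$ on
$\Omega \cap B(z_i, 2\delta_i)$, and $g_i/\varphi$ is unbounded below on $(A \setminus \Omega) \cap B(z_i, \delta_i)$. Let
$M_i$ be a Lipschitz constant of $\nabla g_i$. For $x \in B(z_i, \delta_i)$ the polynomials
$$
  q_{i,x}(y) = g_i(x) + \langle \nabla g_i(x), y - x \rangle + M_i |y - x|^2
$$
majorize $g_i$ on $B(x, \delta_i)$, and their coefficients are bounded in $x$. Choose $\varepsilon_i > 0$ such that
$\varepsilon_i \| q_{i,x} \|_{C^i(B(x,\delta_i))} \le \delta_i^i$ for all these $x$. Then choose
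$x_i \in (A \setminus \Omega) \cap B(z_i, \delta_i)$ with $\varepsilon_i g_i(x_i) \le -i \varphi(x_i)$.
Lemma~\ref{LemGlue} with $f_0 = 0$ and $f_i = \varepsilon_i q_{i,x_i}$ gives a contradiction.
\end{proof}

\subsection{The $\ell_1$ Penalty Function for One Polynomial Inequality}

At the point itself, any number of derivatives may be needed. Up to signs, the polynomials $g$ used below define Whitney's
umbrella and its deformations $z^2 = g(x,y)$, which are known from the study of nonnegative analytic germs
\cite{Ruiz, Fernando}. Our proof is direct and does not rely on that theory.

\begin{theorem} \label{ThPlane}
Let $A = \R^2$.
\begin{enumerate}
\item For odd $m \ge 5$, the penalty term $\varphi(x,y) = \max\{ y(x^2 - y^m), 0 \}$ is $C^m$-exact at the origin, and is
not $\Lip^s$-exact there for any $s < m$. In particular, $s^* = m$.

\item The penalty term $\varphi(x,y) = \max\{ yx^2, 0 \}$ is exact at the origin for all real analytic objectives, but is
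not $C^\infty$-exact there.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y > 0$ put $w = y^{m/2}$ in the first case and $w = 0$ in the second. The infeasible points are those with $y > 0$ and
$|x| > w$, and there $\varphi = y(x^2 - w^2)$. Both coordinate axes are feasible.

In the first case let $m - 1 < s < m$ and $i = (m-1)/2$. The function $(x - y^i)^2 - \max\{y,0\}^s$ belongs to $\Lip^s$. It
is admissible, because $(x - y^i)^2 \ge y^{m-1}/2$ for $|x| \le w$ and small $y > 0$. At $(y^i, y)$ it equals $-y^s$, while
$0 < \varphi \le y^m$, so it is bad. In the second case take the $C^\infty$ function equal to $x e^{-1/y}$ for $y > 0$ and
to zero otherwise. It vanishes on $\Omega$, and its ratio to $\varphi$ at $(-e^{-1/y}, y)$ is $-1/y$.

Now let $f$ be admissible, of class $C^m$ in the first case and analytic in the second. We show that $f \ge -C\varphi$ near
the origin. Note that $\nabla f(0) = 0$ and $f_{xx}(0) \ge 0$.

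Suppose first that $f_{xx}(0) > 0$. Let $\xi(y)$ be the solution of $f_x(\xi(y), y) = 0$ with $\xi(0) = 0$, and let
$h(y) = f(\xi(y), y)$. Then
$$
  f(x,y) - h(y) \asymp (x - \xi(y))^2,
$$
and $h(y) \ge 0$ for $y \le 0$. In the first case $\xi \in C^{m-1}$, and $h \in C^m$ because $h'(y) = f_y(\xi(y), y)$. In
the second case both functions are analytic. If $|\xi(y)| \le w$ for all small $y > 0$, then $h \ge 0$ and so $f \ge 0$.
Otherwise Taylor's formula gives $|\xi(y)| \asymp |y|^i$ for an integer $i \ge 1$, with $2i + 1 \le m$ in the first case.
Since $f(0,y) \ge 0$, we have $h(y) \ge -Cy^{2i}$. Together with $h(y) \ge 0$ for $y \le 0$, this shows that if the first
nonzero Taylor term of $h$ has degree at most $2i$, then its degree is even and its coefficient is positive. Hence
$h(y) \ge -Cy^{2i+1}$ for $y > 0$. At a point where $f < 0$ we therefore have $y > 0$ and
$(x - \xi(y))^2 \le Cy^{2i+1}$. So $|x| \asymp y^i$, $\varphi \asymp y^{2i+1}$, and $f \ge h \ge -C\varphi$.

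Suppose next that $f_{xx}(0) = 0$. Write $f(x,y) = a(y) + b(y)x + c(x,y)x^2$, where $a = f(0,\cdot)$ and
$b = f_x(0,\cdot)$. Then $0 \le a(y) \le Cy^2$. The function $c$ is $C^2$, with $c(0,0) = 0$ and $c(x,0) \ge 0$, so
$$
  -C|y| \le c(x,y) \le C(x^2 + |y|).
$$
For $y < 0$ substitute $x = \pm\sqrt{a(y)/|y|}$ into $f \ge 0$. This gives
\begin{equation} \label{LeftEstim}
  b(y)^2 \le C|y|a(y), \quad y < 0
\end{equation}
(if $a(y) = 0$, then $b(y) = 0$, since $f(\cdot,y)$ has a minimum at zero). We claim that
\begin{equation} \label{RightEstim}
  b(y)^2 \le Cy \big( a(y) + yw^2 \big), \quad y > 0.
\end{equation}
Suppose that $a$ has a first nonzero derivative at zero, of order $j$, with $j \le m$ in the first case. Then
$a(y) \asymp |y|^j$. By \eqref{LeftEstim} and Taylor's formula, $b(y) = O(|y|^{(j+1)/2})$ on both sides of zero, which
gives \eqref{RightEstim}. Suppose there is no such derivative. In the second case $a$ and $b$ then vanish identically. In
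the first case $a(y) = o(|y|^m)$, so the derivatives of $b$ at zero vanish up to order $(m+1)/2$. As $b \in C^{m-1}$ and
$(m+3)/2 \le m - 1$, we get $b(y)^2 \le Cy^{m+3} \le Cy^2w^2$. The claim follows.

By \eqref{RightEstim}, $|bx| \le a + yw^2 + Cyx^2$, and hence $f \ge -Cy(x^2 + w^2)$ for $y > 0$. This gives
$f \ge -C\varphi$ when $|x| \ge 2w$. For $w \le x \le 2w$ we have $f_{xx} \le Cy$, so the function
$x \mapsto f(x,y) - Cy(x - w)^2$ is concave. It is nonnegative at $w$ and is at least $-Cyw^2$ at $2w$. Therefore
$f \ge -Cyw(x - w) \ge -C\varphi$ on this interval. The interval $[-2w, -w]$ is treated in the same way.
\end{proof}

\section{Finiteness of the Critical Smoothness}
\label{SectFinite}

Theorem~\ref{ThPlane} raises the question whether polynomial constraints can require infinitely many derivatives of the
objective. In this section we prove that they cannot. Starting from bad functions of every finite order, we have to produce
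a bad $C^\infty$ function. By the second part of Theorem~\ref{ThPlane}, a bad analytic function need not exist. We will find
an analytic function that is a limit of bad behaviour along a curve, and then perturb it by the lemma on gluing.

\subsection{Some Facts about Semialgebraic Sets}

A semialgebraic set has \textit{complexity} at most $D$ if it lies in $\R^p$ with $p \le D$ and is described by sign
conditions on at most $D$ polynomials of degree at most $D$. The complexity of a function is that of its graph. By the
Tarski--Seidenberg theorem, a set defined by a fixed first-order formula from sets of bounded complexity has bounded
complexity. Besides curve selection and semialgebraic choice \cite{BCR, vdD}, we use the following facts.
\begin{enumerate}
\item[(F1)] A closed semialgebraic set is a finite union of sets given by finitely many inequalities $g_j \ge 0$ with
polynomials $g_j$ \cite[Theorem~2.7.2]{BCR}. This holds over every real closed field, so by the compactness theorem the
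number and degrees of the $g_j$ are bounded in terms of the complexity.

\item[(F2)] If $S \subset \R \times \R^p$ is semialgebraic, then its fibres satisfy $(\cl S)_\tau = \cl (S_\tau)$ for all
but finitely many $\tau \in \R$ \cite[Chapter~4]{vdD}.

\item[(F3)] Let $\omega$ be a bounded semialgebraic map on $(0,\tau_0) \times (0,1)$. For all but finitely many
$\bar\tau \in (0,\tau_0)$ there is an integer $p \ge 1$ such that $\omega(\tau, \varepsilon^p)$ extends analytically to a
neighbourhood of $(\bar\tau, 0)$. This is Puiseux's theorem with a parameter \cite{Pawlucki}.

\item[(F4)] For all $D$ and $N$ there is $\beta$ with the following property. Let $E(\sigma, y) = 0$ be a system of at most
$D$ real polynomial equations of degree at most $D$ in at most $D$ unknowns $y$. Then every solution modulo $\sigma^\beta$
in $\R[[\sigma]]$ agrees modulo $\sigma^N$ with an exact solution that is Nash, that is, analytic and semialgebraic near
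$\sigma = 0$ \cite[Theorem~6.1]{Artin}.

\item[(F5)] The theory of real closed fields with a nontrivial valuation $v$ whose valuation ring is convex has quantifier
elimination in the language of ordered rings with the relation $v(a) \le v(b)$ \cite{CherlinDickmann}.
\end{enumerate}

Fix a nonprincipal ultrafilter $\mathcal{U}$ on $\mathbb{N}$. Let $R = \R^{\mathbb{N}}/\mathcal{U}$, which is a real closed
field, and denote the class of a sequence by $[a_k]$. For a real closed field $\Bbbk$, let $\Bbbk\{\!\{t\}\!\}$ be the real
closed field of Puiseux series, ordered so that $t$ is a positive infinitesimal and valued by the order in $t$.

\subsection{Approximate and Exact Arcs}

The first lemma is a formal curve selection lemma that keeps track of valuations. Results of this type are well known
\cite[Chapter~VII]{ABR}. We prove the form we need by combining Weierstrass preparation with quantifier elimination, in the
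manner of \cite{DenefDries}.

\begin{lemma} \label{LemCurve}
Let $K \supset R$ be a real closed field, valued by the convex hull of $R$, and suppose that this valuation is nontrivial.
Let $\Phi \colon R[[x_1, \dots, x_n]] \to K$ be a homomorphism of $R$-algebras, let $G$ be a finite tuple of series, and let
$\Theta$ be a formula in the language of \textup{(F5)}. If $\Theta(\Phi(G))$ holds in $K$, then $\Theta(G(\gamma))$ holds in
$R\{\!\{t\}\!\}$ for some $n$-tuple $\gamma$ of Puiseux series of positive order.
\end{lemma}

\begin{proof}
We use induction on $n$. By (F5), it is enough to reproduce, for a finite set of nonzero series $g$, the signs of the
elements $\Phi(g)$ and the inequalities between their valuations. For $n = 0$ this is automatic, as both valuations are
trivial on $R$.

A series with positive constant term is a square, so its image under $\Phi$ is nonnegative. Apply this to
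$\varepsilon \pm (u - u(0))$ with $0 < \varepsilon \in R$. We see that $\Phi(u) - u(0)$ has positive valuation for every
series $u$. Hence for a unit $u$ both $\Phi(u)$ and $u(\gamma)$ have valuation zero and the sign of $u(0)$. After a linear
change of variables and Weierstrass preparation, we may therefore assume that each $g$ is a polynomial in $x_n$ with
coefficients in $R[[x_1, \dots, x_{n-1}]]$.

Consider the statement that, at some element of positive valuation, these polynomials have the prescribed signs and
inequalities of valuations. It is a formula in the coefficients, and it holds in $K$, as the element $\Phi(x_n)$ shows. By
induction it holds in $R\{\!\{t\}\!\}$ along some $(\gamma_1, \dots, \gamma_{n-1})$. Take for $\gamma_n$ the element that it
provides.
\end{proof}

From now until the end of this section we write $x = (\tau, z) \in \R \times \R^{n-1}$, and put
$\mathcal{K} = \{ x \mid \tau > 0, \ |z|_\infty \le \tau \}$. The point of the next lemma is that $m$ does not depend
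on $N$.

\begin{lemma} \label{LemUniform}
Let $S_k \subset \R^p \times \R$, $k \in \mathbb{N}$, be closed semialgebraic sets of bounded complexity, and let
$G_k \colon \R^n \to \R^p$ be polynomial maps of arbitrary degrees. Suppose that for each $k$ there are points
$(x, \mu) \in \mathcal{K} \times \R$ arbitrarily close to the origin such that
\begin{equation} \label{NearS}
  d\big( (G_k(x), \mu), S_k \big) \le \tau^k.
\end{equation}
Then there is an integer $m \ge 1$ with the following property. For every $N$ there are an index $k$ and polynomial maps
$z(t)$, $\mu(t)$ vanishing at $t = 0$ such that
$$
  d\big( (G_k(t^m, z(t)), \mu(t)), S_k \big) = O(t^N) \quad \text{as } t \to +0.
$$
\end{lemma}

\begin{proof}
By (F1), all the $S_k$ can be written as unions of intersections of nonstrict inequalities in one fixed format. Taking the
classes of the coefficients, we get a description of the same kind with coefficients in $R$. We denote by $S$ the set that
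it defines in any real closed extension of $R$. In the same way the coefficients of the $G_k$ define $G \in R[[x]]^p$.

By curve selection, \eqref{NearS} has a solution $(x_k, \mu_k)$ with infinitesimal coordinates in $\R\{\!\{t\}\!\}$ and with
$x_k \in \mathcal{K}$. Let $L = \R\{\!\{t\}\!\}^{\mathbb{N}}/\mathcal{U} \supset R$, and put $\xi = [x_k]$, $\nu = [\mu_k]$
and $\rho = \xi_1 > 0$. Then $|\xi|_\infty = \rho$, and $\rho$ and $|\nu|$ are smaller than every positive element of $R$.
The set
$$
  \mathcal{O} = \{ a \in L \mid |a| \le \rho^{-N} \text{ for some } N \in \mathbb{N} \}
$$
is a convex subring of $L$ with maximal ideal $I = \{ a \mid |a| \le \rho^N \text{ for all } N \}$. So $K = \mathcal{O}/I$
is a real closed field containing $R$, and the quotient map $\pi$ preserves nonstrict inequalities. Value $K$ by the convex
hull of $R$. The elements $\pi(\rho)$ and $\pi(\nu)$ have positive valuation, and $\pi(\rho) > 0$. In particular, the
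valuation is nontrivial.

For $g \in R[[x]]$ let $g_{\le N}$ be its truncation at degree $N$. We have
$|g_{\le N'}(\xi) - g_{\le N}(\xi)| \le \rho^N$ whenever $N' \ge N$. The ultrapower $L$ is $\aleph_1$-saturated, so there is
$a \in \mathcal{O}$ with $|a - g_{\le N}(\xi)| \le \rho^N$ for all $N$. This $a$ is unique modulo $I$, and
$\Phi(g) = \pi(a)$ defines a homomorphism of $R$-algebras $R[[x]] \to K$. For the components of $G$ one can take the
components of $[G_k(x_k)]$ as $a$. By \eqref{NearS}, the point $([G_k(x_k)], \nu)$ is congruent modulo $I$ to a point of
$S$. Since $S$ is given by nonstrict inequalities, $(\Phi(G), \pi(\nu)) \in S$.

Apply Lemma~\ref{LemCurve} to the formula ``$x_1 > 0$, and $(G, \mu) \in S$ for some $\mu$ of positive valuation'', where
the coefficients describing $S$ are treated as constant series. We obtain Puiseux series $\gamma$ and $\mu$ of positive
order with $\gamma_1 > 0$ and $(G(\gamma), \mu) \in S$. After an order preserving change of the parameter,
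$\gamma = (t^m, z(t))$, and $z$ and $\mu$ have components in $tR[[t]]$.

Given $N$, consider the polynomial curve $H(t) = (G_{\le N}(t^m, z_{\le N}(t)), \mu_{\le N}(t))$. It agrees with
$(G(\gamma), \mu)$ modulo $t^{N+1}$. Hence $d(H(t), S) \le t^N$ in $R\{\!\{t\}\!\}$, and therefore for all sufficiently
small positive $t \in R$. The last statement is a first-order property of finitely many elements of $R$. By \L{}o\'s's
theorem it holds for their real representatives for $\mathcal{U}$-almost all $k$. For such $k$, replacing $(G_k)_{\le N}$ by
$G_k$ changes the curve by $O(t^{N+1})$.
\end{proof}

The last lemma is a version of Greenberg's theorem \cite{Greenberg} for inequalities.

\begin{lemma} \label{LemExact}
For all positive integers $D$, $e$, $N$ there is $N'$ with the following property. Let $T \subset \R^p$ be a closed
semialgebraic set of complexity at most $D$. Let $H \colon \R \times \R^q \to \R^p$ be a polynomial map with $q \le D$ and
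$\deg H \le D$. If a polynomial curve $a(\sigma)$ satisfies $d(H(t, a(t^e)), T) = O(t^{N'})$ as $t \to +0$, then there is a
Nash curve $b(\sigma) = a(\sigma) + O(\sigma^N)$ such that $H(t, b(t^e)) \in T$ for all small $t > 0$.
\end{lemma}

\begin{proof}
Decompose $T$ as in (F1). For one of the pieces $\{ g_j \ge 0 \text{ for all } j \}$, the distance estimate holds along a
sequence $t \to +0$. So each polynomial $g_j(H(t, a(t^e)))$ either vanishes modulo $t^{N'}$ or has a positive lowest
coefficient. In both cases there are $u_j, v_j \in \R[[t]]$ such that
\begin{equation} \label{Squares}
  g_j(H(t, a(t^e))) = u_j^2 + t v_j^2
\end{equation}
holds modulo $t^{N'}$. Put $\sigma = t^e$. Expand $u_j$, $v_j$ and both sides of \eqref{Squares} in the basis
$1, t, \dots, t^{e-1}$ of $\R[[t]]$ over $\R[[\sigma]]$. This turns \eqref{Squares} into a polynomial system of bounded size
in $\sigma$, $a$ and the coordinates of $u_j$, $v_j$. If $N' = e\beta$, the system is satisfied modulo $\sigma^\beta$. With
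$\beta$ from (F4) we get an exact Nash solution. For this solution the right-hand side of \eqref{Squares} is nonnegative
when $t > 0$.
\end{proof}

\subsection{From Infinite to Finite Smoothness}

\begin{theorem} \label{ThFinite}
For every $D$ there is an integer $k(D)$ with the following property. If a semialgebraic penalty term of complexity at most
$D$ is $C^\infty$-exact at a point, then it is $C^{k(D)}$-exact at that point. In particular, a semialgebraic penalty term
is $C^\infty$-exact at $x^*$ if and only if $s^*(x^*, \varphi) < +\infty$.
\end{theorem}

\begin{proof}
Suppose that there is no such integer. Then for every $k$ there is a penalty term $\varphi_k$ of bounded complexity, with
domain $A_k$ and zero set $\Omega_k$, that is $C^\infty$-exact at the origin and has a bad function $f_k \in C^{2k+4}$.
Adding zero coordinates to $A_k$, we may assume that all $A_k$ lie in the same space $\R^n$, $n \ge 2$. After permuting
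coordinates, changing their signs and passing to a subsequence, the sequence \eqref{BadSeq} of $f_k$ lies in $\mathcal{K}$.

\textit{Step 1. A semialgebraic set that records badness.} For a function $f$, let $J_f(\tau, z)$ be the second order
Taylor polynomial of $h \mapsto f(\tau, z + h)$ at $h = 0$. No derivatives in $\tau$ are involved. Let $\mathcal{B}_k$ be
the set of all $(\tau, z, J, \mu)$, where $(\tau, z) \in \mathcal{K} \cap (A_k \setminus \Omega_k)$, $J$ is a polynomial of
degree at most two on $\R^{n-1}$, $\mu > 0$, and
\begin{gather}
  \mu J(0) + \varphi_k(\tau, z) \le 0, \label{BadValue} \\
  J(h) + |h|^3 \ge 0 \quad \text{whenever } |h| \le \tau \text{ and } (\tau, z + h) \in \Omega_k. \label{BadJet}
\end{gather}
The sets $S_k = \cl \mathcal{B}_k$ are semialgebraic of bounded complexity.

Multiply $f_k$ by a small positive number, so that the remainder of $J_{f_k}$ is at most $|h|^3$ near the origin. For the
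points $x$ of the sequence \eqref{BadSeq} put $\mu = -\varphi_k(x)/f_k(x)$. Then $\mu \to 0$, and eventually
$(x, J_{f_k}(x), \mu) \in \mathcal{B}_k$. Let $P_k$ be the Taylor polynomial of $f_k$ of degree $2k+4$ plus $|x|^{2k+4}$.
Then $P_k \ge f_k$ near the origin, so $P_k$ is admissible. Also $J_{P_k} - J_{f_k} = O(|x|^{2k+2})$. Thus
Lemma~\ref{LemUniform} applies to $G_k(x) = (x, J_{P_k}(x))$ and gives an integer $m$.

Let $N' > m$ be a large integer, to be specified in Step~3. Fix $k$, $z(t)$ and $\mu(t)$ as in that lemma, and drop the
index $k$. We have
\begin{equation} \label{ApproxArc}
  d\big( (t^m, z(t), J_P(t^m, z(t)), \mu(t)), S \big) = O(t^{N'}).
\end{equation}

\textit{Step 2. Reduction of the degree in $z$.} For $j = 1, \dots, n-1$ define a real polynomial $w_j(\tau, z_j)$ by
$$
  w_j(t^m, y) = \prod_{\zeta^m = 1} \big( y - z_j(\zeta t) \big).
$$
It is monic of degree $m$ in its second argument, and it vanishes on the arc $(t^m, z(t))$. Let $V$ be the space of
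polynomials in $z$ of degree less than $5m$ in each variable. Successive division by the $w_j^5$ gives
$P = Q_0 + \sum_j u_j w_j^5$, with polynomials $u_j$ and $Q_0$ such that $Q_0(\tau, \cdot) \in V$. Put
$Q = Q_0 + \sum_j w_j^4$. Then $Q(\tau, \cdot) \in V$, and near the origin
$$
  Q - P = \sum_j w_j^4 (1 - u_j w_j) \ge \frac12 \sum_j w_j^4.
$$
So $Q$ is admissible. Also $J_Q = J_P$ on the arc, so \eqref{ApproxArc} holds with $Q$ in place of $P$.

We have $|z|_\infty \le \tau$ on $S$ and $N' > m$. Hence $z_j(t) = \alpha_j t^m + O(t^{m+1})$ with $|\alpha_j| \le 1$. For
small $|\tau|$, the roots of $w_j(\tau, \cdot)$ therefore have modulus at most $2|\tau|$. If $|z|_\infty \ge 3|\tau|$, then
$|w_j| \ge |\tau|^m$ for some $j$. Consequently, near the origin,
\begin{equation} \label{OutsideCone}
  Q(\tau, z) \ge \tau^{4m}/2 \quad \text{if } (\tau, z) \in \Omega \text{ and } |z|_\infty \ge 3|\tau|.
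\end{equation}

\textit{Step 3. An exact arc.} Consider the semialgebraic set
$$
  Y = \big\{ (\tau, q) \in \R \times V \bigm| q(z) \ge 0 \text{ whenever } (\tau, z) \in \Omega, \
  |z|_\infty \le 3|\tau| \big\}.
$$
Its fibres over $\tau$ are closed. By (F2), $Y$ and $\cl Y$ have the same fibres over all small $\tau \ne 0$. Write
$$
  Q(\tau, \cdot) = q_0(\tau^2) + \tau q_1(\tau^2), \qquad
  (z(t), \mu(t)) = \sum_{i=0}^{2m-1} t^i c_i(t^{2m}),
$$
and collect the coefficients into one polynomial curve $a(\sigma) = (q_0, q_1, c_0, \dots, c_{2m-1})(\sigma)$. The point
$$
  \Big( \big( t^m, z(t), J_Q(t^m, z(t)), \mu(t) \big), \ \big( t^m, Q(t^m, \cdot) \big), \
  \big( -t^m, Q(-t^m, \cdot) \big) \Big)
$$
equals $H(t, a(t^{2m}))$ for a polynomial map $H$ that depends only on $m$ and $n$. Its distance to
$T = S \times \cl Y \times \cl Y$ is $O(t^{N'})$. The complexity of $T$ is bounded in terms of $D$ and $m$ alone. We may
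therefore choose $N'$ in Step~1 so that Lemma~\ref{LemExact} applies with $e = 2m$ and $N = 2m + 1$.

The resulting Nash curve replaces $Q$ by a Nash function $f_0 = Q + O(\tau^{4m+2})$. This function is admissible. Indeed,
at points of $\Omega$ near the origin it is nonnegative by \eqref{OutsideCone} if $|z|_\infty \ge 3|\tau|$, and by the
definition of $Y$ otherwise. The Nash curve also gives a new arc, which we parametrize by $\tau = t^m$. We obtain
semialgebraic maps $z_0(\tau)$ and $\mu_0(\tau)$, tending to zero with $\tau$, such that
$$
  \omega_0(\tau) := \big( z_0(\tau), J_{f_0}(\tau, z_0(\tau)), \mu_0(\tau) \big) \in S_\tau, \quad 0 < \tau < \tau_0.
$$

\textit{Step 4. A smooth perturbation.} By (F2), $S_\tau = \cl \mathcal{B}_\tau$ for $0 < \tau < \tau_0$ if $\tau_0$ is
small. Choose a semialgebraic map
$$
  \omega(\tau, \varepsilon) = \big( z_\varepsilon(\tau), J_\varepsilon(\tau), \mu_\varepsilon(\tau) \big)
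  \in \mathcal{B}_\tau, \qquad |\omega(\tau, \varepsilon) - \omega_0(\tau)| \le \varepsilon, \quad 0 < \varepsilon < 1.
$$
By (F3), all but finitely many $\bar\tau \in (0, \tau_0)$ are centres of compact intervals $\mathcal{I}$ on which
$\omega(\cdot, \varepsilon)$ is analytic for small $\varepsilon$ and converges to $\omega_0$ with all derivatives. Fix such
a $\bar\tau$. For $\tau \in \mathcal{I}$ put $h = z - z_\varepsilon(\tau)$ and
$$
  \Delta_\varepsilon(\tau, z) = \big[ J_\varepsilon(\tau) - J_{f_0}(\tau, z_\varepsilon(\tau)) \big](h).
$$
As $\varepsilon \to 0$, the function $\Delta_\varepsilon$ tends to zero with all derivatives, uniformly for bounded $z$. Let
$\eta_\varepsilon$ be the maximum of $|\Delta_\varepsilon|$ on the tube
$U_\varepsilon = \{ \tau \in \mathcal{I}, \ |h| \le \tau \}$.

On $\Omega \cap U_\varepsilon$ we have two lower bounds for $f_0 + \Delta_\varepsilon$, provided $\tau_0$ is small. It is
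at least $-\eta_\varepsilon$, because $f_0$ is admissible. It also equals $J_\varepsilon(\tau)(h) + O(|h|^3)$, so by
\eqref{BadJet} it is at least $-C|h|^3$, with $C$ independent of $\varepsilon$. Since
$\min\{ \eta_\varepsilon, C|h|^3 \} \le \eta_\varepsilon^{1/3} C^{2/3} |h|^2$, the analytic function
$$
  g_\varepsilon = f_0 + \Delta_\varepsilon + \eta_\varepsilon^{1/3} C^{2/3} |h|^2
$$
is nonnegative on $\Omega \cap U_\varepsilon$. It converges to $f_0$ with all derivatives. At the point
$x_\varepsilon = (\bar\tau, z_\varepsilon(\bar\tau)) \in A \setminus \Omega$, inequality \eqref{BadValue} gives
$$
  \frac{g_\varepsilon(x_\varepsilon)}{\varphi(x_\varepsilon)} \le -\frac{1}{\mu_\varepsilon(\bar\tau)}
  \le -\frac{1}{\mu_0(\bar\tau) + \varepsilon}.
$$
The maps $z_\varepsilon$ are uniformly Lipschitz on $\mathcal{I}$. So there is $\delta \in (0, \bar\tau/2]$ such that
$B(x_\varepsilon, \delta) \subset U_\varepsilon$ for all small $\varepsilon$.

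Carry out this construction for a sequence $\bar\tau_i \to 0$, with radii $\delta_i$. For each $i$ choose
$\varepsilon \le 1/i$ so small that $g_\varepsilon - f_0$ has $C^i$ norm at most $\delta_i^i$ on
$B(x_\varepsilon, \delta_i)$. By Lemma~\ref{LemGlue}, $\varphi$ is not $C^\infty$-exact at the origin. This contradiction
completes the proof.
\end{proof}

\begin{remark}
The proof gives no explicit value of $k(D)$. Theorem~\ref{ThPlane} shows that $k(D)$ must grow at least linearly. It also
shows that the hypothesis of Theorem~\ref{ThFinite} cannot be weakened to exactness for all polynomial or analytic
objectives.
\end{remark}

\subsection{Global Exactness}

The penalty function is \textit{globally exact} if, for all large $\lambda$, its global minimizers on $A$ are exactly the
globally optimal solutions of $(\mathcal{P})$. For compact $A$ and continuous $f$, this holds if and only if $F_\lambda$ is
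exact at every globally optimal solution \cite[Theorem~3.7]{Dolgopolik}.

\begin{corollary}
Let $A$ be compact, and let $\varphi$ be semialgebraic of complexity at most $D$. Suppose that $F_\lambda$ is globally exact
for every $f \in C^\infty(\R^n)$. Then there is a finite set $Z \subset \Omega$ such that $F_\lambda$ is globally exact for
every $f$ that has a locally Lipschitz gradient and is of class $C^{k(D)}$ near $Z$.
\end{corollary}

\begin{proof}
Let $x^* \in \Omega$ be a local minimizer on $\Omega$ of a $C^\infty$ function $f$. Take a smooth cutoff function
$\chi \ge 0$ that has small support and equals $1$ near $x^*$. Then $x^*$ is a global minimizer of $\chi \cdot (f - f(x^*))$
on $\Omega$. Hence $\varphi$ is $C^\infty$-exact at every point of $\Omega$. By Proposition~\ref{PrpIsolated}, the set $Z$
of points where it is not $\Lip^2$-exact has no accumulation point, so $Z$ is finite. At the points of $Z$ apply
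Theorem~\ref{ThFinite}. The result now follows from the theorem of \cite{Dolgopolik} quoted above.
\end{proof}

\section{Possible Values of the Critical Smoothness}
\label{SectValues}

In this section we determine which numbers occur as the critical smoothness of a semialgebraic penalty term. We first
derive necessary conditions, and then show by examples that they are sufficient. The special role of the interval $(1,2)$
can be seen in Theorem~\ref{ThCriterion}. For $s > 2$ only the distance to the origin is raised to the power $s$. For
$1 < s < 2$ the distances $|y - x_i|$ are raised to this power too, and they can have many different orders of magnitude at
once.

\subsection{Necessary Conditions}

\begin{proposition} \label{PrpAlgebraic}
Let $\varphi$ be semialgebraic and $s^* < +\infty$. Then $s^*$ is algebraic. If $s^* \notin (1,2)$, then it is rational.
\end{proposition}

\begin{proof}
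We now value the ultrapower $R$ by the convex hull of $\R$. The value group $\Gamma$ is a nonzero ordered real vector space,
with $s \, v(a) = v(|a|^s)$. For a vector $x$ put $v(x) = v(|x|)$. We extend $A$, $\Omega$ and $\varphi$ to $R$. We may
assume that $s^* \in (k, k+1)$ for an integer $k \ge 0$, and we let $s$ range over this interval.

Let $k \ge 1$. For a real polynomial $P$ of degree at most $k$ with $P(0) = 0$, consider the following statements in $R$.
\begin{enumerate}
\item[(a)] If $y \in \Omega$, $v(y) > 0$ and $P(y) < 0$, then $v(P(y)) \ge s \, v(y)$.

\item[(b)] There are $x \in A \setminus \Omega$ with $\gamma = v(x) > 0$ and $L(y) = P(y) + a + \langle b, y - x \rangle$
such that
$$
  v(a) \ge s\gamma, \quad v(b) \ge (s-1)\gamma, \quad L(x) < 0, \quad v(L(x)) < v(\varphi(x)),
$$
and $v(L(y)) \ge (s - \theta)\gamma + \theta \, v(y - x)$ for all $y \in \Omega \cap B(x, |x|/2)$ with $L(y) < 0$.
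\end{enumerate}
Statement (a) is equivalent to condition 1 of Theorem~\ref{ThCriterion} holding for some $M$. Statement (b) is equivalent
to the existence of $M$ and sequences satisfying conditions 2--4. In one direction, take the classes of the sequences. In
the other, take representatives of $x$, $a$, $b$. The best constants in condition 3 are bounded on a set belonging to
$\mathcal{U}$, since otherwise a choice of points $y_i$ would violate (b). A suitable subsequence then satisfies conditions
2--4. Thus $\varphi$ fails to be $\Lip^s$-exact if and only if (a) and (b) hold for some real $P$.

We use the following consequence of (F5).
\begin{enumerate}
\item[(E)] A formula $\psi(z, \gamma)$ of the language of ordered valued fields, with variables $z \in R^p$ and
$\gamma \in \Gamma^q$, is equivalent to a Boolean combination of two kinds of conditions: sign conditions on finitely many
polynomials $g \in \mathbb{Z}[z]$, and homogeneous linear inequalities with integer coefficients in $\gamma$ and the
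valuations of the nonzero $g(z)$.
\end{enumerate}
To see this, write $\gamma_j = v(w_j)$ with $w_j > 0$, and eliminate quantifiers. The result involves finitely many
polynomials $\sum_\alpha g_\alpha(z) w^\alpha$. Multiplying the $w_j$ by real numbers $c_1 \gg \dots \gg c_q \gg 1$ does not
change $\gamma$. After that, each of these polynomials has the sign and valuation of one of its terms, namely the term with
lexicographically largest $\alpha$ among those of least valuation. This proves (E).

Suppose that $k \ge 2$, so that $\theta = 2$. Both (b) and the negation of (a) then have the form
\begin{equation} \label{OneScale}
  \exists \gamma > 0 \colon \ \psi(z, \gamma, s\gamma),
\end{equation}
where $\psi$ is as in (E), and $z$ consists of the coefficients of $P$ and of the polynomials defining $\varphi$. Since $z$
is real, every nonzero $g(z)$ has valuation zero. So, for fixed $P$, the truth of \eqref{OneScale} depends only on the signs
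of finitely many expressions $i + js$ with integers $i$, $j$, and this finite list does not depend on $P$. Hence
$\Lip^s$-exactness can change only at a rational $s$, and $s^*$ is rational. The same argument covers $k = 0$. Indeed,
\eqref{ErrorBound} fails if and only if some $x \in A \setminus \Omega$ with $v(x) > 0$ satisfies
$v(\varphi(x)) > s \, v(d(x, \Omega))$, and this has the form \eqref{OneScale}.

Let $k = 1$, so that $\theta = s$. We claim that every formula that also uses multiplication by $s$ on $\Gamma$ is
equivalent, uniformly in $s$, to a Boolean combination of sign conditions and formulas $\chi(v(g(z)), \gamma)$. Here $g$ is
a tuple of integer polynomials that do not vanish at $z$, and $\chi$ refers only to the ordered group $\Gamma$ with
multiplication by $s$. This class of formulas is closed under Boolean operations and quantifiers over $\Gamma$. For a
quantifier over $R$, pass to disjunctive normal form and rewrite
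$\exists y \, [ \psi(y,z) \wedge \chi(v(g(y,z)), \gamma) ]$, where $\psi$ consists of sign conditions, as
$$
  \exists \delta \, \Big[ \chi(\delta, \gamma) \wedge \exists y \, \big( \psi(y,z) \wedge v(g(y,z)) = \delta \big) \Big].
$$
The inner formula does not contain $s$, so (E) applies to it. This proves the claim.

Apply the claim to (a) and (b), and substitute real values for $z$. All the valuations $v(g(z))$ become zero. For fixed $P$,
the truth of (a) and (b) therefore depends only on finitely many sentences about $\Gamma$ with multiplication by $s$, and
these sentences do not depend on $P$. They are built from homogeneous linear inequalities with coefficients in
$\mathbb{Z}[s]$. Fourier--Motzkin elimination reduces them to sign conditions on finitely many polynomials in
$\mathbb{Z}[s]$. Hence $\Lip^s$-exactness can change only at an algebraic $s$.
\end{proof}

\subsection{Sufficiency of the Conditions}

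Every positive rational number occurs.

\begin{example} \label{ExRational}
Let $\sigma > 0$ be rational. If $\sigma \le 1$, then $\varphi(x) = |x|^\sigma$ on $A = \R$ has $s^* = \sigma$, by
\eqref{ErrorBound}. Let $\sigma > 1$, put $\beta = \min\{ 1, \sigma - 1 \}$, and define
$$
  \Omega = \{ (x, 2|x|^\sigma) \mid x \le 0 \} \cup \{ (x, 0) \mid x \ge 0 \}, \qquad
  A = \Omega \cup \{ (x, x^\sigma) \mid x \ge 0 \}.
$$
Let $\varphi = 0$ on $\Omega$ and $\varphi(x, x^\sigma) = x^{\sigma + \beta}$. The function $2\max\{-x, 0\}^\sigma - y$
belongs to $\Lip^\sigma$ and is bad, so $s^* \ge \sigma$.

Let $s > \sigma$, and let $f \in \Lip^s$ be admissible. Put $u(x) = f(x,0)$ and $c = f_y(0)$. Then $u(x) \ge 0$ for small
$x \ge 0$, and
$$
  f(x,y) = u(x) + cy + O(|x|^{\sigma + \beta}) \quad \text{for } 0 \le y \le 2|x|^\sigma.
$$
If $c \ge 0$, this gives $f \ge -C\varphi$ on $A$ near the origin. If $c < 0$, then $u(x) \ge (2 + o(1))|c||x|^\sigma$ for
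$x < 0$. So $u$ has a nonzero Taylor term of degree at most $\sigma$. The first such term has even degree, because
$u \ge 0$ on both sides of zero. Hence the same lower bound for $u$ holds for $x > 0$, and $f(x, x^\sigma) > 0$ for small
$x > 0$. Thus $s^* = \sigma$.
\end{example}

To obtain irrational values we let several scales compete. The critical smoothness then appears as an eigenvalue, much as
in the Collatz--Wielandt formula.

\begin{example} \label{ExAlgebraic}
Let $\sigma \in (1,2)$ be algebraic of degree $p$. There are a rational $p \times p$ matrix $W$ and vectors $u$, $\ell$ with
positive entries such that
\begin{equation} \label{Eigen}
  Wu = (\sigma - 1)u, \qquad W^T \ell = (\sigma - 1)\ell.
\end{equation}
Indeed, $\sigma - 1$ is a simple eigenvalue of the companion matrix $W_0$ of its minimal polynomial. So its right and left
eigenvectors $u_0$, $\ell_0$ can be normalized by $\langle \ell_0, u_0 \rangle = p$. Take an invertible real matrix $U$ with
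$Uu_0 = U^{-T}\ell_0 = (1, \dots, 1)$, replace it by a close rational matrix, and put $W = UW_0U^{-1}$. For
$\sigma = \sqrt{2}$ one can take $W = \left( \begin{smallmatrix} -1 & 2 \\ 1 & -1 \end{smallmatrix} \right)$,
$u = (\sqrt{2}, 1)$ and $\ell = (1, \sqrt{2})$.

Choose a positive integer $N$ such that $NW$ has integer entries and $N \min_j u_j \ge \max_j u_j$. For $z \in [0,1]^p$
define the monomials
$$
  \psi(z) = \prod_i z_i^{q}, \qquad a_j(z) = \prod_i z_i^{q - NW_{ji}}, \qquad b_j(z) = z_j^N,
$$
where the integer $q$ is so large that all exponents are at least $N$. Then $a_j \le b_j$. With $e_1, \dots, e_p$ the
standard basis of $\R^p$, put
$$
  \Omega = \bigcup_{j=1}^p \big\{ (z, a_j(z)e_j), \ (z, -b_j(z)e_j) \bigm| z \in [0,1]^p \big\}, \qquad
  A = \Omega \cup \big( [0,1]^p \times \{0\} \big).
$$
A point $(z,0)$ lies in $\Omega$ exactly when $\psi(z) = 0$. So the formulas $\varphi = 0$ on $\Omega$ and
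$\varphi(z,0) = \psi(z)$ define a continuous semialgebraic penalty term with zero set $\Omega$. We show that $s^* = \sigma$.

Let $f \in \Lip^\sigma$ be admissible, and let $z$ be small with $\psi(z) > 0$. Expand $f$ at $(z,0)$. The linear terms
cancel in the convex combination below, and $a_j \le b_j$, so
$$
  0 \le \frac{b_j f(z, a_je_j) + a_j f(z, -b_je_j)}{a_j + b_j} \le f(z,0) + C a_j b_j^{\sigma - 1}
  \quad \text{for every } j.
$$
The second equation in \eqref{Eigen} gives $\prod_j ( a_j b_j^{\sigma - 1} / \psi )^{\ell_j} = 1$. Hence
$a_j b_j^{\sigma - 1} \le \psi$ for some $j$, and $f(z,0) \ge -C\varphi(z,0)$. Therefore $s^* \le \sigma$.

Now let $1 < s < \sigma$, and take $z = (t^{u_1}, \dots, t^{u_p})$ with $t \to +0$. Below, $a_j$, $b_j$ and $\psi$ are
evaluated at this point. The first equation in \eqref{Eigen} gives $a_j b_j^{\sigma - 1} = \psi$ for all $j$. Put
$$
  \varepsilon = \min_j a_j b_j^{s-1} = \psi \min_j b_j^{s - \sigma}, \qquad \delta = \frac12 \min_j z_j.
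$$
Then $\varepsilon/\psi \to +\infty$, and $b_j \le 2\delta$ by the choice of $N$. For $|z' - z| \le \delta$, the values
$a_j(z')$ and $b_j(z')$ differ from $a_j$ and $b_j$ by a factor of at most $\kappa$, where $\kappa \ge 1$ does not depend
on $t$. On the ball $B((z,0), \delta)$ define
$$
  f_t(z', y) = -\varepsilon + \kappa\varepsilon \sum_j \frac{y_j}{a_j} + \kappa^s(1 + \kappa^2)|y|^s.
$$
It is clearly nonnegative at $y = a_j(z')e_j$. At $y = -b_j(z')e_j$ it is at least
$$
  -\varepsilon - \kappa^2 \varepsilon b_j/a_j + (1 + \kappa^2)b_j^s \ge 0,
$$
because $\varepsilon \le a_jb_j^{s-1} \le b_j^s$. Moreover, $\varepsilon = O(\delta^s)$ and
$\varepsilon/a_j = O(\delta^{s-1})$. So $f_t$, rescaled to the unit ball, has $\Lip^s$ norm $O(\delta^s)$. Finally,
$f_t(z,0)/\varphi(z,0) = -\varepsilon/\psi \to -\infty$. Lemma~\ref{LemGlue} with $f_0 = 0$ shows that $\varphi$ is not
$\Lip^s$-exact. Thus $s^* = \sigma$.
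\end{example}

The thin sets $A$ in these examples are only a convenience, as the last statement of the following theorem shows.

\begin{theorem} \label{ThValues}
A number $\sigma \in (0, +\infty)$ is the critical smoothness of some semialgebraic penalty term if and only if $\sigma$ is
rational or $\sigma$ is an algebraic number in $(1,2)$. Each of these values is attained with $A = \R^n$ for some $n$.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{PrpAlgebraic}, and sufficiency follows from Examples~\ref{ExRational} and~\ref{ExAlgebraic}.
It remains to achieve $A = \R^n$ when $\sigma > 1$. Put
$$
  \widetilde\varphi(x) = \min_{y \in A} \big( \varphi(y) + |x - y| \big), \quad x \in \R^n.
$$
This function is Lipschitz and semialgebraic, its zero set is $\Omega$, and $\widetilde\varphi \le \varphi$ on $A$. The
minimizers $y$ tend to zero with $x$. If $f$ is Lipschitz and $f \ge -\lambda\varphi$ on $A$ near the origin, then
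$f(x) \ge f(y) - C|x - y| \ge -C\widetilde\varphi(x)$ for small $x$. Hence $\varphi$ and $\widetilde\varphi$ have the same
bad Lipschitz functions, and so they have the same critical smoothness.
\end{proof}

\begin{remark}
Theorem~\ref{ThValues} concerns arbitrary semialgebraic penalty terms. For the narrower class of $\ell_1$ penalties of
polynomial systems on $A = \R^n$, Proposition~\ref{PrpAlgebraic} still restricts the possible values, and
Theorem~\ref{ThPlane} shows that they are unbounded. We have not determined which of them occur in that class.
\end{remark}

\end{document}
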